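\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}

\def \E {\mathrm{E}}
\def \R {\mathbb{R}}
\def \X {\mathcal{X}}
\def \Rad {\mathfrak{R}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\cut}{cut}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\title{Optimal Dynamic Regret beyond the Path-Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization against an arbitrary sequence of comparators. The Ader algorithm guarantees $O(\sqrt{T(1+P_T)})$ dynamic regret over $T$ rounds, where $P_T$ is the path-length. This rate is optimal in terms of $P_T$, but it ignores all distances between comparators that are not consecutive. We determine, up to one absolute constant, \emph{every} attainable bound that is a nondecreasing concave function of the squared pairwise distances. A single inequality about random signs is necessary on every domain, and a new method, Slider, shows that it is sufficient in every dimension. Slider reduces the $d$-dimensional problem to $3d$ scalar problems, and loses no factor that depends on $d$ or $T$. As a consequence, we obtain the minimax rate for every weighted path-length $\sum_{s<t}w_{st}\|u_s-u_t\|_2$, without knowing its value. One explicit instance is never worse in order than the bounds of Ader and its refinement RESET, and reduces both from $T^{3/4}$ to $\sqrt T\log^{3/4}T$ for comparators with a drifting seasonal pattern. We also treat unbounded domains, and show that concavity cannot be dropped.
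\end{abstract}

\section{Introduction}
Online convex optimization (OCO) describes sequential decisions as a game of $T$ rounds. In round $t$, a learner picks a point $x_t$ in a convex set $\X\subseteq\R^d$, and then pays $f_t(x_t)$ for a convex function $f_t$ selected by the environment. Static regret evaluates the learner against one fixed point. When no fixed point performs well, a more informative measure is the \emph{dynamic regret} \citep{Zin03}
\[
R(u)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t),
\]
which should be controlled for all sequences $u=(u_1,\ldots,u_T)\in\X^T$ at once.

A sublinear bound must depend on some regularity of $u$. The main theorem of \citet{ZLZ18} states that their algorithm Ader satisfies
\begin{equation}\label{eq:ader}
R(u)=O\Big(\sqrt{T(1+P_T)}\Big),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|_2 ,
\end{equation}
and they prove a matching lower bound. The result is independent of the dimension, has no logarithmic factor, and requires no knowledge of $P_T$. \citet{PHMH24} sharpen it to
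\begin{equation}\label{eq:reset}
R(u)=O\Big(\min_{\mathcal S}\sum_{J\in\mathcal S}\sqrt{|J|(1+P_J)}\Big),
\end{equation}
where $\mathcal S$ ranges over partitions of $[T]$ into intervals, and $P_J$ is the path-length within $J$.

Both bounds compare a round only with its predecessor. Suppose there are $\sqrt T$ days of $\sqrt T$ rounds each. The comparator switches between two distant points every morning and evening, and each switching time drifts by at most one round per day. Then (\ref{eq:ader}) and (\ref{eq:reset}) are of order $T^{3/4}$, although each day nearly repeats the last. This raises a general question: which functions of the distances $\|u_s-u_t\|_2$ can bound the dynamic regret?

We answer it for all nondecreasing concave functions of the squared distances, a class that contains (\ref{eq:ader}) and (\ref{eq:reset}). Up to an absolute constant, such a bound is attainable in every dimension if and only if it is attainable on an interval, where a classical criterion of \citet{Cov65} decides the matter. The proof is a method for \underline{sli}ced \underline{d}ynamic r\underline{e}g\underline{r}et (Slider). Our contributions are as follows.
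\begin{itemize}
\item We characterize the attainable bounds in this class, on every bounded convex domain (Theorems~\ref{thm:lower} and~\ref{thm:main}).
\item We extend the matching upper and lower bounds of \citet{ZLZ18} from $P_T$ to \emph{every} weighted path-length (Theorem~\ref{thm:weighted}). The result remains dimension-free, adaptive, and tight up to a constant.
\item We derive an explicit strengthening of (\ref{eq:ader}) in Theorem~\ref{thm:season}. With $P_{T,n}=P_T+\sum_{t>n}\|u_t-u_{t-n}\|_2$,
\begin{equation}\label{eq:season}
R(u)=O\bigg(\min_{1\le n\le\sqrt T}\bigg\{\sqrt{T\Big(\ln (2n)+\frac{P_{T,n}}{n}\Big)}+P_{T,n}\ln^{3/4}(2n)\bigg\}\bigg).
\end{equation}
The choice $n=1$ gives (\ref{eq:ader}), and the example above gives $O(\sqrt T\log^{3/4}T)$. One algorithm attains (\ref{eq:reset}) and (\ref{eq:season}) together.
\item We give the corresponding characterization for unbounded domains (Theorem~\ref{thm:gram}). We also show that, without concavity, a factor $\Omega(\sqrt d)$ can be unavoidable (Theorem~\ref{thm:concave}).
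\end{itemize}

\section{Related Work}
We review the closest results, together with the sources of our tools.

\subsection{Static Regret}
Online gradient descent (OGD) has $O(\sqrt T)$ static regret \citep{Zin03}, which is minimax optimal \citep{ABRT08}. For binary prediction, \citet{Cov65} shows that a performance guarantee is attainable exactly when it is attainable on average over coin flips, subject to a stability condition. Our scalar learner is his potential method, and sampling its potential follows \citet{RSS12}. For general problems, \citet{FRS15} study attainable comparator-dependent bounds through sequential complexities and tail inequalities. In OCO, those complexities contain a supremum over adaptively chosen gradient directions. For the bounds studied here, our result shows that one fixed direction suffices.

\citet{CO18} remove constraints by projecting in an arbitrary norm and correcting the gradient, and \citet{Cut20} gives a lossless Euclidean version. We use both ideas. Our geometric tools are the theorem of \citet{Kas77} and the iterated truncation of \citet{LV10}. Expressing an inner product through two bounded vectors is a form of Grothendieck's theorem, whose connection with Kashin's theorem is classical \citep{Pis12}, and \citet{Ble14} studies continuous representations of this kind. \citet{FGV17} use Kashin's representation to avoid dimension factors in statistical query algorithms.

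\subsection{Dynamic Regret}
\citet{Zin03} proves an $O(\sqrt T(1+P_T))$ bound, and \citet{HW13} incorporate dynamical models. Since Ader, the factor $T$ in (\ref{eq:ader}) has been replaced by gradient-dependent quantities \citep{Cut20,ZZZZ24}, and the bounded domain has been removed \citep{JC22}. The bound (\ref{eq:reset}), attained by RESET \citep{PHMH24}, is the strongest published logarithm-free refinement on the comparator side that we know.

The works closest to our question concern unconstrained problems. \citet{ZCP23} bound the regret through a sparse representation of $u$ in a given dictionary. \citet{JC24} prove upper and lower bounds for quadratic measures of variability, and \citet{JROC25} use norms in reproducing kernel Hilbert spaces. These upper bounds carry logarithmic factors. With a suitable dictionary or kernel, such methods can exploit particular non-local patterns, including seasonal ones. They do not identify the optimal rate for a general weighted path-length.

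\subsection{Adaptive Regret}
Adaptive regret asks for small static regret on every interval \citep{DGS15}. \citet{WZZ26} show that optimal interval regret alone does not imply optimal dynamic regret, but that it does, up to logarithms, after enlarging the domain. \citet{WYY26} reduce dynamic regret to switching regret through unbiased random comparators. These reductions keep the dimension of the problem. Ours lowers the dimension to one and keeps the form of the bound.

\section{Our Methods}
After fixing the setting, we give a lower bound that identifies the target. We then describe the reduction that meets it, and derive its consequences.

\subsection{Assumptions}
The setting is that of Ader. The learner knows $T$, $G$ and $\X$, and $\nabla f_t$ may denote a subgradient.
\begin{ass}\label{ass:G}
Each $f_t$ is convex, and $\|\nabla f_t(x)\|_2\le G$ for all $x\in\X$.
\end{ass}
\begin{ass}\label{ass:D}
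The set $\X\subset\R^d$ is closed and convex, contains $0$, and has diameter $D>0$.
\end{ass}
Define the matrix $Q(u)\in[0,1]^{T\times T}$ by
\[
Q(u)_{st}=\|u_s-u_t\|_2^2/D^2 .
\]
A function $F:[0,1]^{T\times T}\to\R$ is \emph{attainable on $\X$} if some deterministic algorithm guarantees $R(u)\le GD\,F(Q(u))$ for all $u\in\X^T$ and all losses satisfying Assumption~\ref{ass:G}. We call $F$ \emph{regular} if it is concave and nondecreasing in every entry.

Regularity is preserved by nonnegative linear combinations, by finite minima, and by composition with nondecreasing concave functions. Since $\sqrt{Q_{st}}$ is regular, so are the bounds (\ref{eq:ader}), (\ref{eq:reset}) and (\ref{eq:season}). The number of switches and the squared path-length are regular as well.

\subsection{Motivations}
Let $I=[-\frac12,\frac12]$, and write $Q(v)_{st}=(v_s-v_t)^2$ for $v\in I^T$. Let $\epsilon_1,\ldots,\epsilon_T$ be independent uniform signs. A \emph{penalty} is a function $\phi:I^T\to\R\cup\{+\infty\}$ that is bounded below and finite somewhere. Define
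\begin{equation}\label{eq:gamma}
\Gamma(\phi)=\E\sup_{v\in I^T}\Big[\sum_{t=1}^T\epsilon_tv_t-\phi(v)\Big].
\end{equation}
The standard random-sign argument gives the following obstruction.
\begin{thm}\label{thm:lower}
Suppose Assumption~\ref{ass:D} holds, and let $F$ be any function, possibly taking the value $+\infty$, such that $F\circ Q$ is a penalty. There is a distribution over linear losses satisfying Assumption~\ref{ass:G} under which every algorithm has
\[
\E\sup_{u\in\X^T}\big[R(u)-GD\,F(Q(u))\big]\ge GD\,\Gamma(F\circ Q).
\]
In particular, if $F$ is attainable on $\X$, then $\Gamma(F\circ Q)\le0$.
\end{thm}
On an interval, Cover's method shows that this condition is also sufficient. In higher dimensions the adversary may choose a new direction in each round, and the comparator may turn as well. Running one scalar learner per coordinate adds up $d$ regret bounds.

To avoid this loss, we need coordinates in which both the gradient and the comparator are evenly spread. The change of coordinates must preserve their inner product, and must not stretch distances between comparators by more than a constant. We will use nonlinear maps with these properties. The learner also has to turn arbitrary scalar predictions into a point of $\X$ before it sees the gradient.

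\subsection{The Basic Approach}
Let $m=3d$. The coordinates come from the following lemma.
\begin{lemma}\label{lem:kashin}
There is an absolute constant $K$ with the following property. For every $d$, there are $U,W\in\R^{m\times d}$ such that $[U,W]$ has orthonormal columns and:
\begin{enumerate}
\item[(i)] For every unit vector $e\in\R^d$, some $a\in[-1,1]^m$ satisfies $U^\top a=\frac{\sqrt m}{K}e$ and $W^\top a=0$.
\item[(ii)] There is a map $b$ from the unit ball of $\R^d$ to $\R^m$ such that
\[
b(x)\in Ux+\range(W),\qquad \|b(x)\|_\infty\le \frac K{\sqrt m},\qquad \|b(x)-b(x')\|_2\le K\|x-x'\|_2 .
\]
\end{enumerate}
\end{lemma}
The matrices depend only on $d$, and the proof takes them from a random orthogonal matrix. The map $b$ appears only in the analysis.

\paragraph{Meta-algorithm} Algorithm~\ref{alg:meta} maintains $m$ scalar experts. It fits their predictions by $\ell_1$ regression (Step 3), and plays the projection of the fitted point (Step 5). Step 6 corrects the gradient for this projection. The feedback in Step 8 has two parts: $a_t$ spreads the gradient over the experts, and $s_t$ charges them for the residual of the regression.

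\begin{algorithm}[t]
\caption{Slider: Meta-algorithm}\label{alg:meta}
\begin{algorithmic}[1]
\REQUIRE A scale $\beta>0$, and $m$ copies of Algorithm~\ref{alg:expert} with a common penalty $\phi$
\FOR{$t=1,\ldots,T$}
\STATE Collect the predictions of the experts in $y_t\in\R^m$
\STATE Find $p_t,q_t\in\R^d$ that minimize $\|r_t\|_1$, where $r_t=y_t-Up_t-Wq_t$
\STATE Find a dual solution $s_t\in[-1,1]^m$, so that $U^\top s_t=W^\top s_t=0$ and $\langle s_t,y_t\rangle=\|r_t\|_1$
\STATE Play the Euclidean projection $x_t=\Pi_\X[\beta p_t]$, and set $n_t=\beta p_t-x_t$
\STATE Set $g_t=\nabla f_t(x_t)$. If $\langle g_t,n_t\rangle<0$, replace $g_t$ by its component orthogonal to $n_t$
\STATE Find $a_t$ as in Lemma~\ref{lem:kashin}(i) for $e=g_t/\|g_t\|_2$ (any unit vector if $g_t=0$)
\STATE Send the $j$-th entry of $z_t=\frac{\|g_t\|_2}{2G}(a_t+s_t)$ to expert $j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

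\paragraph{Expert-algorithm} Each expert runs Cover's method, shown in Algorithm~\ref{alg:expert}. For scalar feedback $\xi_1,\ldots,\xi_t\in[-1,1]$, its potential is
\begin{equation}\label{eq:potential}
\Lambda_t(\xi_1,\ldots,\xi_t)=\E\sup_{v\in I^T}\Big[-\sum_{i\le t}\xi_iv_i-\sum_{i>t}\epsilon_iv_i-\phi(v)\Big].
\end{equation}

\begin{algorithm}[t]
\caption{Slider: Expert-algorithm}\label{alg:expert}
\begin{algorithmic}[1]
\REQUIRE A penalty $\phi$
\FOR{$t=1,\ldots,T$}
\STATE Predict $\hat v_t=\frac12\big[\Lambda_t(\xi_1,\ldots,\xi_{t-1},-1)-\Lambda_t(\xi_1,\ldots,\xi_{t-1},1)\big]$
\STATE Receive $\xi_t\in[-1,1]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

From now on, $C=4K^2$. The next theorem is our main result.
\begin{thm}\label{thm:main}
Let $F$ be regular, and let $\phi\le F\circ Q$ be a penalty. Under Assumptions~\ref{ass:G} and~\ref{ass:D}, Slider with $\beta=2KD/\sqrt m$ satisfies
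\[
R(u)\le C\,GD\,\big[F(Q(u))+\Gamma(\phi)\big]
\]
for every comparator sequence $u\in\X^T$.
\end{thm}
Taking $\phi=F\circ Q$ and combining with Theorem~\ref{thm:lower} gives the characterization.
\begin{cor}
Let $F$ be regular. If $\Gamma(F\circ Q)>0$, then $F$ is attainable on no domain. If $\Gamma(F\circ Q)\le0$, then $CF$ is attainable on every domain, in every dimension.
\end{cor}

\subsection{An Improved Approach}
The basic approach takes the desired bound as an input. We now construct the optimal bound from a measure of movement alone. Given weights $w_{st}\ge0$, define the \emph{weighted path-length} and its complexity by
\[
P_w(u)=\sum_{s<t}w_{st}\|u_s-u_t\|_2,\qquad
\Rad_w(\tau)=\E\max\Big\{\sum_{t=1}^T\epsilon_tv_t:\ v\in I^T,\ P_w(v)\le\tau\Big\}.
\]
The latter is the average value of a linear program, and does not depend on $\X$ or $d$. The learner may hold several candidate weights.
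\begin{thm}\label{thm:weighted}
Suppose Assumptions~\ref{ass:G} and~\ref{ass:D} hold. Let $w^1,\ldots,w^N$ be weights, and let $\mu_1,\ldots,\mu_N>0$ have sum at most one. With $\beta=2KD/\sqrt m$ and the penalty in (\ref{eq:penalty}), Slider satisfies
\[
R(u)\le C\,GD\min_{k\in[N]}\bigg\{7\,\Rad_{w^k}\Big(\frac{P_{w^k}(u)}{D}\Big)+\sqrt{T\ln\frac1{\mu_k}}\bigg\}\qquad\text{for every }u\in\X^T .
\]
Conversely, for every $w$, every $\tau\ge0$ and every algorithm, there are losses and comparators with $P_w(u)\le\tau$ and $R(u)\ge GD\,\Rad_w(\tau/D)$. For randomized algorithms, this holds in expectation.
\end{thm}
For $N=1$, one algorithm is therefore within a factor $7C$ of the minimax regret for all values of $\tau$ simultaneously.

To recover Ader's rate, recall that OGD on $I$ with $G=1$ and step size $\eta$ has dynamic regret at most $(7/4+P_T)/\eta+\eta T/2$ \citep[Theorem~1]{ZLZ18}. We tune $\eta$ and apply the lower bound of Theorem~\ref{thm:weighted} to this algorithm. For the ordinary path-length, this gives
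\begin{equation}\label{eq:path}
\Rad_{\mathrm{path}}(\tau)\le2\sqrt{T(1+\tau)} .
\end{equation}

More generally, let $w$ be the indicator of the edges of any spanning tree on $[T]$. Listing the rounds in depth-first order gives a path of length at most $2P_w$, as in \citet{HLP08}. The law of the signs is invariant under reordering, so $\Rad_w(\tau)\le2\sqrt{T(1+2\tau)}$. Hence (\ref{eq:ader}) remains true when $P_T$ is replaced by the variation along any tree fixed in advance. Graphs with cycles can give much smaller rates, as the next result shows.

\begin{thm}\label{thm:season}
Use Theorem~\ref{thm:weighted} with the weighted path-lengths $P_{T,n}$ for $1\le n\le\sqrt T$, and $\mu_n=\frac1{n(n+1)}$. There is an absolute constant $C'$ such that, for every $u\in\X^T$,
\[
R(u)\le C'G\min_{1\le n\le\sqrt T}\bigg\{\sqrt{T\Big(D^2\ln(2n)+\frac{DP_{T,n}}n\Big)}+P_{T,n}\ln^{3/4}(2n)\bigg\}.
\]
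After a change of penalty, Slider satisfies this bound and (\ref{eq:reset}) simultaneously.
\end{thm}
Since $P_{T,1}=2P_T$ and $P_T\le\sqrt{TDP_T}$, the term $n=1$ is Ader's bound. In the example of the introduction, take $n=\sqrt T$ and $G=D=1$. Then $P_{T,n}=O(n)$, so the regret is $O(\sqrt T\log^{3/4}T)$, without knowledge of the period. On the other hand, every interval has $1+P_J=\Omega(|J|/n)$, so the right side of (\ref{eq:reset}) is $\Omega(T/\sqrt n)=\Omega(T^{3/4})$.

\paragraph{Computation} In each round, the meta-algorithm uses one gradient, one projection, and two linear programs with $O(d)$ variables and constraints. The prediction of an expert is the mean of a random variable in $I$. By Hoeffding's inequality, $O(T\log(2dT/\delta))$ samples per prediction make all predictions accurate to $1/\sqrt T$ with probability $1-\delta$. This adds at most $CGD\sqrt T$ to the regret, because Lemma~\ref{lem:round} below holds for arbitrary predictions. For the penalty (\ref{eq:penalty}), one sample requires $O(N\log (2T))$ linear programs, given constants that depend only on $T$ and the weights. The cost per round is then polynomial, though much larger than Ader's.

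\subsection{Extensions}
We first remove Assumption~\ref{ass:D}. The bound may now be any concave function of the Gram matrix $M(u)_{st}=\langle u_s,u_t\rangle$, monotone or not. This allows comparator norms, kernel norms, and deviations $\sum_t\|u_t-\sum_{s<t}A_{ts}u_s\|_2$ from linear dynamical models with scalar coefficients and arbitrary memory. Let $\Gamma_\R$ be defined as in (\ref{eq:gamma}), with the supremum over $\R^T$.
\begin{thm}\label{thm:gram}
Suppose Assumption~\ref{ass:G} holds. Let $H$ be a real concave function on the positive semidefinite $T\times T$ matrices, and let $\phi(v)=H(vv^\top)$.
\begin{enumerate}
\item[(i)] If a deterministic algorithm guarantees $R(u)\le G\,H(M(u))$ on $\X=\R^d$ for some $d$, then $\Gamma_\R(\phi)\le0$.
\item[(ii)] If $\Gamma_\R(\phi)\le0$, run Slider with $\beta=1/\sqrt m$ and with $\R$ in place of $I$ in (\ref{eq:potential}). It guarantees $R(u)\le2KG\,H(M(u))$ on every nonempty closed convex domain, in every dimension.
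\end{enumerate}
\end{thm}
Finally, monotonicity alone does not allow a dimension-free transfer.
\begin{thm}\label{thm:concave}
For every $d\ge2$, there are a horizon $T$ and a positive nondecreasing function $F$ that is attainable on $I$, such that $cF$ is not attainable on a $d$-dimensional ball for any $c<\sqrt d/12$.
\end{thm}

\section{Analysis}
We prove the theorems in order. The lemmas behind Theorem~\ref{thm:main} are proved directly after it.

\subsection{Proof of Theorem~\ref{thm:lower}}
Since $\X$ is compact and convex, it contains a segment $\{o+Dve:v\in I\}$ with $\|e\|_2=1$. Let $f_t(x)=-G\epsilon_t\langle e,x-o\rangle$. For $u_t=o+Dv_te$, we have $Q(u)=Q(v)$ and
\[
R(u)-GD\,F(Q(u))=\sum_{t=1}^Tf_t(x_t)+GD\Big[\sum_{t=1}^T\epsilon_tv_t-F(Q(v))\Big].
\]
The first sum has mean zero, because $x_t$ is independent of $\epsilon_t$. Taking the supremum over $v$ and then the expectation proves the claim.

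\subsection{Proof of Theorem~\ref{thm:main}}
We need one guarantee for the meta-algorithm and one for the experts.
\begin{lemma}\label{lem:round}
Let $\X$ be closed and convex, and suppose Assumption~\ref{ass:G} holds. For any $y_t\in\R^m$, Algorithm~\ref{alg:meta} produces $z_t\in[-1,1]^m$. Moreover, for all $x\in\X$ and all $h\in\beta^{-1}Ux+\range(W)$,
\[
f_t(x_t)-f_t(x)\le\frac{2KG\beta}{\sqrt m}\langle z_t,y_t-h\rangle .
\]
\end{lemma}
\begin{lemma}\label{lem:cover}
For all $\xi\in[-1,1]^T$ and $v\in I^T$, Algorithm~\ref{alg:expert} satisfies $\sum_{t=1}^T\xi_t(\hat v_t-v_t)\le\phi(v)+\Gamma(\phi)$.
\end{lemma}
Fix $u\in\X^T$. Assumption~\ref{ass:D} gives $\|u_t\|_2\le D$, so we may define
\[
h_t=\frac{\sqrt m}{2K}\,b(u_t/D),\qquad v^j=(h_{1,j},\ldots,h_{T,j})\quad\text{for }j\in[m].
\]
By Lemma~\ref{lem:kashin}(ii), we have $h_t\in\beta^{-1}Uu_t+\range(W)$ and $v^j\in I^T$. The same lemma gives
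\begin{equation}\label{eq:average}
\frac1m\sum_{j=1}^mQ(v^j)_{st}=\frac{\|h_s-h_t\|_2^2}{m}\le\frac{\|u_s-u_t\|_2^2}{4D^2}\le Q(u)_{st}.
\end{equation}
Note that $2KG\beta/\sqrt m=CGD/m$. We sum Lemma~\ref{lem:round} over $t$, and apply Lemma~\ref{lem:cover} to expert $j$ with comparator $v^j$:
\[
R(u)\le\frac{CGD}m\sum_{j=1}^m\sum_{t=1}^Tz_{t,j}(y_{t,j}-v^j_t)\le CGD\Big[\frac1m\sum_{j=1}^mF(Q(v^j))+\Gamma(\phi)\Big].
\]
By concavity, the average on the right is at most $F(\frac1m\sum_jQ(v^j))$. By (\ref{eq:average}) and monotonicity, this is at most $F(Q(u))$.

\subsection{Proof of Lemma~\ref{lem:kashin}}
We use Kashin's theorem in the following form (\citealp{Kas77}; see \citealp[Chapter~6]{Pis89}). There is an absolute $\kappa\in(0,1]$ such that a uniformly random $2d$-dimensional subspace $E$ of $\R^{m}$, where $m=3d$, satisfies
\begin{equation}\label{eq:kashin}
\|z\|_1\ge\kappa\sqrt m\,\|z\|_2\qquad\text{for all }z\in E
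\end{equation}
with probability greater than $1/2$. By a union bound, there is an orthogonal matrix $[U,V,W]$, with three $m\times d$ blocks, such that both $\range[U,W]$ and $\range[U,V]$ satisfy (\ref{eq:kashin}).

Let $E$ be either subspace, and let $\Pi_E$ be the orthogonal projection onto it. Write $z_S$ for the restriction of $z$ to a set $S$ of coordinates. If $z\in E$ and $|S|\le\kappa^2m/4$, then
\[
\kappa\sqrt m\|z\|_2\le\|z_S\|_1+\|z_{S^c}\|_1\le\frac\kappa2\sqrt m\|z\|_2+\sqrt m\|z_{S^c}\|_2 .
\]
Thus $\|z_{S^c}\|_2\ge\frac\kappa2\|z\|_2$, that is,
\begin{equation}\label{eq:spread}
\|z_S\|_2\le\theta\|z\|_2,\qquad\theta=\sqrt{1-\kappa^2/4}<1 .
\end{equation}

Set $\lambda_k=\sqrt8\,\theta^k/(\kappa\sqrt m)$. Given $z\in E$ with $\|z\|_2\le1$, start from $z^0=z$. Let $c^k$ be $z^k$ with every entry clipped to $[-\lambda_k,\lambda_k]$, and let
\[
z^{k+1}=\Pi_E(z^k-c^k)=z^k-\Pi_Ec^k .
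\]
Define $\tilde z^k$ and $\tilde c^k$ in the same way from a second point $\tilde z$ of the unit ball of $E$. We claim that, for all such pairs,
\begin{equation}\label{eq:contract}
\|z^k-\tilde z^k\|_2\le\theta^k\|z-\tilde z\|_2 .
\end{equation}
This is clear for $k=0$. Suppose it holds for $k$. Comparing with the input $0$, whose iterates vanish, gives $\|z^k\|_2\le\theta^k$ and $\|\tilde z^k\|_2\le\theta^k$. Each of these two vectors therefore has at most $\theta^{2k}/\lambda_k^2=\kappa^2m/8$ clipped entries. Let $S$ be the union of the two sets of clipped entries.

The vector $(z^k-c^k)-(\tilde z^k-\tilde c^k)$ vanishes outside $S$. Each of its entries is at most the corresponding entry of $z^k-\tilde z^k$ in absolute value, because soft thresholding is $1$-Lipschitz. Applying (\ref{eq:spread}) to $z^k-\tilde z^k\in E$ now proves (\ref{eq:contract}) for $k+1$.

Define $\mathcal K_E(z)=\sum_{k\ge0}c^k$ and $K=\sqrt8/(\kappa(1-\theta))$. Since $z^k\to0$, telescoping gives $\Pi_E\mathcal K_E(z)=z$. Also, $\|\mathcal K_E(z)\|_\infty\le\sum_k\lambda_k=K/\sqrt m$. Clipping is nonexpansive, so (\ref{eq:contract}) shows that $\mathcal K_E$ is Lipschitz with constant $1/(1-\theta)\le K$.

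For (i), take $E=\range[U,W]$ and $a=\frac{\sqrt m}K\mathcal K_E(Ue)$. For (ii), take $E=\range[U,V]$, whose orthogonal complement is $\range(W)$, and $b(x)=\mathcal K_E(Ux)$.

\subsection{Proof of Lemma~\ref{lem:round}}
The vector $s_t$ exists by linear programming duality. Since $\|g_t\|_2\le G$ and $a_t,s_t\in[-1,1]^m$, we have $z_t\in[-1,1]^m$. We first check that
\begin{equation}\label{eq:surrogate}
f_t(x_t)-f_t(x)\le\langle\nabla f_t(x_t),x_t-x\rangle\le\langle g_t,\beta p_t-x\rangle .
\end{equation}
The first inequality is convexity. If Step 6 leaves the gradient unchanged, the second follows from $\langle g_t,n_t\rangle\ge0$. Otherwise $g_t=\nabla f_t(x_t)+cn_t$ for some $c>0$, and $g_t\perp n_t$. Then
\[
\langle g_t,\beta p_t-x\rangle=\langle g_t,x_t-x\rangle=\langle\nabla f_t(x_t),x_t-x\rangle+c\langle n_t,x_t-x\rangle ,
\]
and the last term is nonnegative because $x_t$ is the projection of $\beta p_t$.

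Let $e$ be the unit vector of Step 7. From $y_t=Up_t+Wq_t+r_t$ and $\|a_t\|_\infty\le1$, we get
\[
\langle a_t+s_t,y_t\rangle=\frac{\sqrt m}K\langle e,p_t\rangle+\langle a_t,r_t\rangle+\|r_t\|_1\ge\frac{\sqrt m}K\langle e,p_t\rangle .
\]
Both $a_t$ and $s_t$ are orthogonal to $\range(W)$, and $U^\top s_t=0$. Hence
\[
\langle a_t+s_t,h\rangle=\frac{\sqrt m}{K\beta}\langle e,x\rangle .
\]
Subtracting, and multiplying by $\|g_t\|_2/(2G)$, gives
\[
\langle z_t,y_t-h\rangle\ge\frac{\sqrt m}{2KG\beta}\langle g_t,\beta p_t-x\rangle .
\]
Together with (\ref{eq:surrogate}), this proves the lemma.

\subsection{Proof of Lemma~\ref{lem:cover}}
This is Cover's argument. Write $\Lambda_t^\pm=\Lambda_t(\xi_1,\ldots,\xi_{t-1},\pm1)$. The function $\Lambda_t$ is convex, being an average of suprema of affine functions. Therefore
\[
\Lambda_t(\xi_1,\ldots,\xi_t)\le\frac{1+\xi_t}2\Lambda_t^++\frac{1-\xi_t}2\Lambda_t^-=\Lambda_{t-1}(\xi_1,\ldots,\xi_{t-1})-\xi_t\hat v_t .
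\]
Summing over $t$ gives $\sum_t\xi_t\hat v_t\le\Lambda_0-\Lambda_T(\xi)$. Finally, $\Lambda_0=\Gamma(\phi)$ by the symmetry of the signs, and $-\Lambda_T(\xi)\le\sum_t\xi_tv_t+\phi(v)$ by definition.

\subsection{Proof of Theorem~\ref{thm:weighted}}
For the lower bound, apply Theorem~\ref{thm:lower} to the function that equals $0$ when $\sum_{s<t}w_{st}\sqrt{Q_{st}}\le\tau/D$, and $+\infty$ otherwise. The supremum over comparators is attained by compactness.

For the upper bound, we first combine penalties by a standard union bound. Suppose finitely many penalties satisfy $\Gamma(\phi_i)\le0$, and let $\nu_i>0$ have sum at most one. Then
\begin{equation}\label{eq:union}
\Gamma\Big(\sqrt T+\min_i\Big\{\phi_i+\sqrt{\tfrac T2\ln\tfrac1{\nu_i}}\Big\}\Big)\le0 .
\end{equation}
To see this, let $Z_i=\sup_v[\sum_t\epsilon_tv_t-\phi_i(v)]$. It has nonpositive mean, and changes by at most one when a sign is flipped. McDiarmid's inequality gives, for $x\ge0$,
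\[
\Pr\Big[Z_i-\sqrt{\tfrac T2\ln\tfrac1{\nu_i}}>x\Big]\le\nu_ie^{-2x^2/T}.
\]
Summing over $i$ and integrating over $x$, the maximum of these shifted variables has mean at most $\sqrt{\pi T/8}\le\sqrt T$. This proves (\ref{eq:union}).

Write $\Rad_k=\Rad_{w^k}$, $P_k=P_{w^k}$ and $\rho_k=\Rad_k(0)$. As a finite average of values of parametric linear programs, $\Rad_k$ is continuous, concave and nondecreasing on $[0,\infty)$. It is at most $T/2$. Constant sequences are always feasible, so Khintchine's inequality gives
\[
\rho_k\ge\tfrac12\,\E\Big|\sum_t\epsilon_t\Big|\ge\sqrt{T/8}.
\]
For $1\le j\le\lceil\log_2\sqrt{2T}\rceil$, define
\[
\mathcal C_{kj}=\{v\in I^T:\ \Rad_k(P_k(v))\le2^j\rho_k\},\qquad\tau_{kj}=\max_{v\in\mathcal C_{kj}}P_k(v).
\]
Then $\mathcal C_{kj}=\{v\in I^T:P_k(v)\le\tau_{kj}\}$ and $\Rad_k(\tau_{kj})\le2^j\rho_k$. For the largest $j$, the set is all of $I^T$. Let $\phi_{kj}$ equal $2^j\rho_k$ on $\mathcal C_{kj}$ and $+\infty$ elsewhere, so that $\Gamma(\phi_{kj})\le0$. We choose
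\begin{equation}\label{eq:penalty}
\phi=\sqrt T+\min_{k,j}\Big\{\phi_{kj}+\sqrt{\tfrac T2\ln\tfrac{2^j}{\mu_k}}\Big\}.
\end{equation}
By (\ref{eq:union}), $\Gamma(\phi)\le0$.

Fix $v$ and $k$, and take the smallest $j\ge1$ with $v\in\mathcal C_{kj}$. Then $2^j\rho_k\le2\Rad_k(P_k(v))$. Moreover,
\[
\sqrt{\tfrac T2\,j\ln2}\le\rho_k\sqrt{4j\ln2}\le2^j\rho_k,\qquad\sqrt T\le3\rho_k .
\]
It follows that $\phi(v)\le7\Rad_k(P_k(v))+\sqrt{T\ln(1/\mu_k)}$. In other words, $\phi\le F\circ Q$ for
\[
F(Q)=\min_k\Big\{7\,\Rad_k\Big(\sum_{s<t}w^k_{st}\sqrt{Q_{st}}\Big)+\sqrt{T\ln(1/\mu_k)}\Big\}.
\]
This function is regular, and Theorem~\ref{thm:main} completes the proof.

\subsection{Proof of Theorem~\ref{thm:season}}
Let $\Rad_n$ be the complexity of $P_{T,n}$. By Theorem~\ref{thm:weighted}, the first claim follows from
\begin{equation}\label{eq:goal}
\Rad_n(\tau)=O\Big(\sqrt{T(1+\tau/n)}+\tau\ln^{3/4}(2n)\Big).
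\end{equation}
All implied constants in this proof are absolute. Since $\Rad_n$ is continuous and at most $T/2$, we may assume $0<\tau\le T$.

We may also assume that $n^2$ divides $T$. Otherwise, split the sum $\sum_t\epsilon_tv_t$ after round $n^2\lfloor T/n^2\rfloor$, and maximize the two parts separately. By Jensen's inequality, extending the second part to the last $n^2$ rounds can only increase its expected maximum. Both parts then have lengths divisible by $n^2$, and restricting $v$ to either part does not increase its weighted path-length.

We use one further published estimate. For a finite set $A\subset\mathbb Z^2$, let $\partial A$ be the set of lattice edges with exactly one endpoint in $A$.
\begin{lemma}[\citealp{DW23}]\label{lem:animal}
Let $(\gamma_x)_{x\in\mathbb Z^2}$ be independent standard Gaussians, and write $\gamma(A)=\sum_{x\in A}\gamma_x$. Then
\[
\E\max_A\frac{\gamma(A)}{|\partial A|}=O\big(\ln^{3/4}(2n)\big),
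\]
where $A$ ranges over connected subsets of $\{-n,\ldots,n\}^2$ that contain the origin.
\end{lemma}
The exponent $3/4$ goes back to the matching theorem of \citet{LS89}.

\paragraph{Block averages} Divide $[T]$ into consecutive blocks of length $n^2$. Given $v\in I^T$ with $P_{T,n}(v)\le\tau$, let $\bar v$ be obtained by averaging $v$ on each block. The path-length of $\bar v$ is at most
\[
\frac1{n^2}\sum_{t>n^2}|v_t-v_{t-n^2}|\le\frac1n\sum_{t>n}|v_t-v_{t-n}|\le\frac\tau n .
\]
Let $\gamma_1,\ldots,\gamma_T$ be independent standard Gaussians. By (\ref{eq:path}) and the usual comparison of Rademacher and Gaussian averages,
\begin{equation}\label{eq:split}
\Rad_n(\tau)\le2\sqrt{T(1+\tau/n)}+\sqrt{\pi/2}\;\E\sup_v\sum_{t=1}^T\gamma_t(v_t-\bar v_t).
\end{equation}

\paragraph{One block} Arrange a block $B$, row by row, as an $n\times n$ grid in $\mathbb Z^2$. Adjacent sites are rounds that differ by $1$ or $n$. Let $p_B(v)$ be the sum of $|v_s-v_t|$ over the edges of this grid. Then $\sum_Bp_B(v)\le\tau$ and $p_B(v)\le2n^2$. For $A\subseteq B$, let $\cut(A)$ count the grid edges between $A$ and $B\setminus A$. Define
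\[
Y_B=\max_{\emptyset\ne A\subseteq B}\frac{|\gamma(A)|}{|\partial A|}.
\]

Suppose $A$ meets $i$ rows and $j$ columns. Then
\[
4\sqrt{|A|}\le2(i+j)\le|\partial A|\le\cut(A)+2(i+j).
\]
Assume in addition that $|A|\le n^2/2$. If $A$ contains no full row or column, then $i+j\le\cut(A)$. If it contains a full row, then it meets every column and contains at most $n/2$ full columns, so $\cut(A)\ge n/2\ge(i+j)/4$. The case of a full column is symmetric. Thus $|\partial A|\le9\cut(A)$. Since $|\partial B|=4n$ and $4|A|/n\le4\sqrt{|A|}\le|\partial A|$, we obtain
\[
\Big|\gamma(A)-\frac{|A|}{n^2}\gamma(B)\Big|\le2Y_B|\partial A|\le18\,Y_B\cut(A).
\]
The two outer expressions are unchanged when $A$ is replaced by $B\setminus A$, so the inequality between them holds for all $A\subseteq B$. We apply it to $A=\{t\in B:v_t>\lambda\}$, and integrate over $\lambda\in I$:
\begin{equation}\label{eq:block}
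\sum_{t\in B}\gamma_t(v_t-\bar v_t)\le18\,Y_B\,p_B(v).
\end{equation}

\paragraph{Summing the blocks} Both $\gamma(A)$ and $|\partial A|$ are additive over connected components, so $Y_B$ is attained by a connected set. Each ratio $\gamma(A)/|\partial A|$ has variance at most one. Apply Lemma~\ref{lem:animal} and Gaussian concentration to the connected sets containing a given site, and take a union bound over the $n^2$ sites and the two signs. This gives a number $L=O(\ln^{3/4}(2n))$ such that
\[
\Pr[Y_B>L+x]\le e^{-x^2/2}\qquad\text{for all }x\ge0 .
\]
Hence $\E(Y_B-L-x)_+\le2e^{-x^2/2}$. There are $T/n^2$ blocks, so
\[
\E\sup_v\sum_BY_B\,p_B(v)\le(L+x)\tau+4Te^{-x^2/2}.
\]
Choose $x=\sqrt{2\ln(T/\tau)}$. The last term becomes $4\tau$. Since $\ln(T/\tau)\le\ln n+T/(n\tau)$, we also have $x\tau\le\tau\sqrt{2\ln n}+\sqrt{2T\tau/n}$. Combining these bounds with (\ref{eq:split}) and (\ref{eq:block}) proves (\ref{eq:goal}).

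\paragraph{Including the bound of RESET} Consider the regular function
\[
F_0(Q)=\min_{\mathcal S}\sum_{J\in\mathcal S}\bigg(|J|\Big(1+\sum_{t:\,t-1,\,t\in J}\sqrt{Q_{t-1,t}}\Big)\bigg)^{1/2}.
\]
Theorem~2.4 of \citet{PHMH24}, applied to the domain $I$, states that $c_0F_0$ is attainable on $I$ for an absolute constant $c_0$. By Theorem~\ref{thm:lower}, $\Gamma(c_0F_0\circ Q)\le0$. We combine this penalty with (\ref{eq:penalty}) through (\ref{eq:union}), using weights $1/2$. Theorem~\ref{thm:main} then gives the smaller of the two bounds plus $O(GD\sqrt T)$, and either bound absorbs the extra term.

\subsection{Proof of Theorem~\ref{thm:gram}}
For (i), fix a unit vector $e$, and take $f_t(x)=-G\epsilon_t\langle e,x\rangle$ and $u_t=v_te$. Then $M(u)=vv^\top$, and the loss of the learner has mean zero. Taking the supremum over $v\in\R^T$ in the assumed guarantee, and then the expectation, gives $\Gamma_\R(\phi)\le0$.

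For (ii), the potential $\Lambda_T$ is at least $-\phi(0)$ everywhere, and its average over the vertices of $[-1,1]^T$ is nonpositive. It is therefore finite at the vertices, and by convexity on the whole cube. The proof of Lemma~\ref{lem:cover} now applies with $\R$ in place of $I$.

Take $h_t=\sqrt m\,Uu_t$ and $v^j=(h_{1,j},\ldots,h_{T,j})$. Since $U^\top U$ is the identity, $\frac1m\sum_jv^j(v^j)^\top=M(u)$. Lemmas~\ref{lem:round} and~\ref{lem:cover}, followed by concavity, give
\[
R(u)\le\frac{2KG}m\sum_{j=1}^mH\big(v^j(v^j)^\top\big)\le2KG\,H(M(u)).
\]

\subsection{Proof of Theorem~\ref{thm:concave}}
By scaling, let $G=1$, and let $\X$ be the ball of radius $1/2$ centered at the origin. Let $\sigma$ be the uniform measure on its boundary sphere. Let $\mathcal U$ consist of the sequences on that sphere whose empirical measure is within $1$-Wasserstein distance $1/\sqrt d$ of $\sigma$. By the law of large numbers for empirical measures, we can fix $T\ge\max(d,16)$ such that $T$ independent samples from $\sigma$ form a sequence in $\mathcal U$ with probability above $1/2$. Define
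\[
F(Q)=\begin{cases}\sqrt T+2T/\sqrt d,&\text{if }Q\le Q(u)\text{ entrywise for some }u\in\mathcal U,\\ \sqrt T+2T,&\text{otherwise.}\end{cases}
\]
This function is positive and nondecreasing.

On $I$, run OGD with static regret at most $\sqrt T$. Suppose $Q(v)\le Q(u)$ for some $u\in\mathcal U$. The map $u_t\mapsto v_t$ then extends to a $1$-Lipschitz function $\psi$ from the sphere to $I$. Let $\bar\psi$ be its mean under $\sigma$. By the Poincar\'e inequality on the sphere, its variance is at most $1/(4(d-1))\le1/d$. Therefore
\[
\frac1T\sum_{t=1}^T|v_t-\bar\psi|\le\int|\psi-\bar\psi|\,d\sigma+\frac1{\sqrt d}\le\frac2{\sqrt d}.
\]
Comparing with the constant $\bar\psi$ gives $R(v)\le\sqrt T+2T/\sqrt d$. For all other $v$, we have $R(v)\le T$. Hence $F$ is attainable on $I$.

On $\X$, draw $u_1,\ldots,u_T$ independently from $\sigma$, and let $f_t(x)=-2\langle u_t,x\rangle$. The comparator has total loss $-T/2$. The total loss of the learner has mean zero and variance at most $T/4$, so it is at least $-T/4$ with probability at least $1-4/T\ge3/4$. Thus some realization has both $u\in\mathcal U$ and $R(u)\ge T/4$. For this realization, $F(Q(u))\le3T/\sqrt d$, which proves the claim.

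\section{Conclusion and Future Work}
We have shown that the guarantee of Ader is one member of a family that can be described completely, up to an absolute constant. A nondecreasing concave function of the squared distances between comparators bounds the dynamic regret in every dimension as soon as it does so on an interval. This yields the adaptive minimax rate for every weighted path-length, and explicit bounds that can be polynomially smaller than those of Ader and RESET.

Two limitations remain. The constant obtained from Kashin's theorem is large, so the improvement concerns the order of the regret, and we do not know the best constant. In addition, our generic scalar learner is expensive. The meta-algorithm accepts any scalar learner, so a fast one-dimensional method for a given regularity would immediately give a method in all dimensions.

\end{document}
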